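\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{conjecture}{Conjecture}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A $4/3$ Bound for 2-Matchings that Cross Every Tight Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schalekamp, Williamson and van Zuylen proved that a cheapest 2-matching costs at most $10/9$ times the value of the subtour LP for the metric traveling salesman problem. They conjectured that the integrality gap of this LP, believed to be $4/3$, is attained on instances where a fractional 2-matching solves it.

We determine what happens on these instances when the 2-matching must also obey every subtour constraint that is tight at the LP solution: the worst-case ratio becomes exactly $4/3$. The upper bound holds for every half-integral solution. Hence no cutting planes derived from integrality and the constraints tight at such a solution can refute the $4/3$ conjecture. We also obtain tours within $4/3$ of the LP for a class of cycle cut solutions that need not be half-integral.
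\end{abstract}

\section{Introduction}

In the metric traveling salesman problem (TSP) we are given a complete graph on a set $V$ of $n\ge 3$ vertices, with nonnegative edge costs $c$ that obey the triangle inequality, and we want a cheapest tour. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(X)$ for $\sum_{e\in X}x(e)$. The \emph{subtour LP} minimizes $c(x)=\sum_e c(e)x(e)$ subject to
\begin{align}
x(\delta(v))&=2, && v\in V,\label{deg}\\
x(\delta(S))&\ge 2, && \emptyset\ne S\subsetneq V,\label{sub}\\
0\le x(e)&\le 1, && \text{for all edges } e.\label{bnd}
\end{align}
Its integrality gap is at least $\frac43$, and the $\frac43$ conjecture asserts equality. Wolsey~\cite{Wolsey} proved an upper bound of $\frac32$, which Karlin, Klein and Oveis Gharan~\cite{KKO22} were the first to lower by a small constant.

One way to test the conjecture is to strengthen the LP only part of the way toward the TSP, and to check that the value stays within a factor of $\frac43$. Goemans~\cite{Goemans} did this for many classes of valid inequalities. Schalekamp, Williamson and van Zuylen~\cite{SWZ} considered \emph{2-matchings}, the integer solutions of (\ref{deg}) and (\ref{bnd}). They proved the conjecture of Boyd and Carr~\cite{BC} that a cheapest 2-matching costs at most $\frac{10}9$ times the LP value.

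In the same paper they conjectured that the integrality gap is attained on \emph{fractional 2-matching costs}. These are the costs for which an optimal vertex of the polytope given by (\ref{deg}) and (\ref{bnd}) also satisfies (\ref{sub}). Such a vertex is \emph{half-integral}, that is, its entries lie in $\{0,\frac12,1\}$. They asked for a proof of the bound $\frac43$ for these costs.

Half-integral solutions have been studied closely since then. For general half-integral $x$, tours of cost $1.49993\,c(x)$ were obtained by Karlin, Klein and Oveis Gharan~\cite{KKO20}. Gupta et al.~\cite{Gupta} improved the factor, and Klein and Taziki~\cite{KT} brought it to $1.49776$. The factor $\frac43$ is known under further restrictions. It holds for graphic costs (M\"omke and Svensson~\cite{MS}), and when the edges of value $\frac12$ form disjoint triangles (Boyd and Carr~\cite{BC}). It holds more generally when the multigraph $2x$ decomposes into closed trails of length at most four (Bhattacharjee~\cite{Bh}). It also holds for half-integral cycle cut solutions (Jin, Klein and Williamson~\cite{JKW}).

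In this paper we study a relaxation that lies between the 2-matching problem and the TSP. Call a set $S$ \emph{tight} for $x$ if $x(\delta(S))=2$, and say that a multiset of edges \emph{crosses} $S$ if it contains an edge of $\delta(S)$. We ask for a cheapest 2-matching that crosses every tight set. Suppose that $x$ is optimal. Dropping the constraints that are slack at $x$ does not change the LP value, so such a 2-matching costs at least $c(x)$. An unconstrained 2-matching can be much cheaper than $c(x)$. Our main result is an upper bound that requires nothing of $x$ beyond half-integrality.

\begin{theorem}\label{thm:main}
Let $x$ be a half-integral feasible solution of the subtour LP. There is a 2-matching of cost at most $\frac43c(x)$ that crosses every set that is tight for $x$, and it can be found in polynomial time. The factor $\frac43$ is best possible, even when $x$ is optimal and $c$ is a fractional 2-matching cost.
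\end{theorem}

All cut values of a half-integral solution are integers. So the only subtour constraints that this 2-matching can violate are those with $x(\delta(S))\ge3$.

The theorem covers cutting planes of any form, as long as their derivation uses only integrality, constraints (\ref{deg}) and (\ref{bnd}), and the subtour constraints tight at $x$. Examples are the inequalities valid for Gomory's corner polyhedron~\cite{Gomory} at a basis of $x$, and the maximally violated mod-$k$ cuts of Caprara, Fischetti and Letchford~\cite{CFL}. A single integer point of cost at most $\frac43c(x)$ satisfies all of them. The closest earlier statements that we know of concern bridgeless cubic graphs. Kaiser and \v{S}krekovski~\cite{KS} showed that these have a 2-matching that meets all cuts with three or four edges, and Boyd, Iwata and Takazawa~\cite{BIT} found a cheapest 2-matching that meets all cuts with three edges.

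The proof is an induction over a laminar family of tight sets. Each has four boundary edges in the multigraph $2x$. We show that for each set there is a way to split these edges into two pairs, depending on the costs, which tells the rest of the graph all that it needs to know about the set. The set can then be treated like an edge of value 1 with one pair at each end. At that point the argument of~\cite[Theorem~3.1]{SWZ} applies, in which a random perfect matching of a cubic graph decides which edges to remove. Passing a distribution of parity patterns through a hierarchy of tight sets is the idea of Jin, Klein and Williamson~\cite{JKW}. We describe the patterns by flows over $\Z_2\times\Z_2$, which gives a short proof of their theorem and lets us handle the sets that their theorem excludes. The step showing that two of three splits are usable is similar in spirit to the splitting-off arguments of Carr and Ravi~\cite{CR} and Boyd et al.~\cite{Betal}.

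The same induction gives a tour, for every half-integral $x$, that pays the factor $\frac43$ on all edges belonging to cycle cuts and $\frac{16}{9}$ on the others (Corollary~\ref{cor:tour}). By a different construction we obtain tours of cost at most $\frac43c(x)$ with no assumption on the values of $x$. This holds for all cycle cut solutions that avoid one local configuration (Theorem~\ref{thm:path}).

We do not prove that the integrality gap is $\frac43$ for fractional 2-matching costs. The 2-matching of Theorem~\ref{thm:main} may be disconnected.

Section~\ref{sec:prelims} collects facts about even subgraphs and tight sets. Section~\ref{sec:half} proves Theorem~\ref{thm:main}, and Section~\ref{sec:path} treats solutions that are not half-integral. Section~\ref{sec:conc} describes what remains open.

\section{Preliminaries}\label{sec:prelims}

Graphs may have parallel edges, which we regard as distinct. A multiset of edges is \emph{even} if every vertex has even degree in it. We write $+$ for the union of multisets, and $E(S)$ for the set of edges with both ends in $S$. Suppose that every component of an even multiset on $V$ has at least three vertices. Shortcutting an Euler tour of each component then gives a 2-matching of no greater cost. Its components have the same vertex sets, so it crosses the same sets.

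The following lemma is standard. For cubic graphs it is the result of Naddef and Pulleyblank~\cite{NP} used in~\cite{SWZ,MS}, stated for the complement of the perfect matching.

\begin{lemma}\label{lem:even}
Let $K$ be a graph without a cut edge. There is a random even set $F$ of edges of $K$ that contains each edge with probability exactly $\frac23$. It always contains exactly two edges of each cut that has three edges.
\end{lemma}

\begin{proof}
By the theorem of Edmonds and Johnson~\cite{EJ} (see \cite[Chapter~29]{Schrijver}), the convex hull of the even edge sets consists of the vectors $0\le y\le 1$ with
\[
\sum_{e\in D}(1-y(e))+\sum_{e\in\delta(U)\setminus D}y(e)\ge1
\]
for all vertex sets $U$ and all $D\subseteq\delta(U)$ of odd size. Take $y=\frac23$ on all edges. If $|D|\ge3$, the first sum is at least 1. If $|D|=1$, the cut has another edge, and the left side is at least $\frac13+\frac23$. This gives $F$. An even set contains zero or two edges of a cut with three edges, and the expected number for $F$ is two.
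\end{proof}

For the rest of this section and for Section~\ref{sec:half}, let $x$ be half-integral. We work in the graph $H$ that has $2x(e)$ copies of each edge $e$, and put $d(S)=|\delta(S)|$. This graph is 4-regular and 4-edge-connected, all its cuts have even size, and its total cost is $2c(x)$. A set is tight exactly when $d(S)=4$.

Fix a vertex $r$ and a maximal laminar family $\LL$ of tight subsets of $V-r$. It contains $V-r$ and all its singletons. The \emph{children} of a set $S\in\LL$ with $|S|\ge2$ are its maximal proper subsets in $\LL$, and they partition $S$. Let $E_S$ be the set of edges that join different children of $S$. Every edge not incident to $r$ lies in exactly one set $E_S$. We call $S$ \emph{binary} if it has two children, and \emph{prime} if it has more. Binary sets correspond to the cycle cuts of~\cite{KKO20,JKW}, and prime sets to the degree cuts.

\begin{lemma}\label{lem:struct}
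\begin{itemize}
\item[(a)] If $S$ is binary, then $|E_S|=2$, and each child of $S$ is incident to two edges of $\delta(S)$.
\item[(b)] If $S$ is prime, then $d(U)\ge6$ for every union $U$ of at least two but not all children of $S$. Each child of $S$ is incident to at most one edge of $\delta(S)$.
\item[(c)] If a multiset of edges crosses every set in $\LL$, and contains an edge of $E_S$ for every binary $S$, then it crosses every tight set.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $d(S)=4+4-2|E_S|$.

In (b), a tight union $U$ could be added to $\LL$, which is maximal. If a child $C$ is incident to $j$ edges of $\delta(S)$, then $8-2j=d(S\setminus C)\ge6$, so $j\le1$.

For (c), let $X$ be tight. By taking complements we may assume $r\notin X$, and we may assume $X\notin\LL$. By maximality there is $S\in\LL$ such that $S\cap X$, $S\setminus X$ and $X\setminus S$ are all nonempty. Choose $S$ minimal. Then each child of $S$ is contained in $X$ or disjoint from it. The cut function satisfies
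\[
d(S\cap X)+d(S\cup X)\le8\quad\text{and}\quad d(S\setminus X)+d(X\setminus S)\le8,
\]
so $S\cap X$ and $S\setminus X$ are tight. By (b), $S$ is not prime. Hence these two sets are its children, and $E_S\subseteq\delta(X)$.
\end{proof}

\section{Crossing the Tight Cuts of a Half-Integral Solution}\label{sec:half}

We first construct an even multiset of edges of $H$, and shortcut it at the end. Until then we use only that the costs are nonnegative.

Let $S\in\LL$, and let $B\subseteq\delta(S)$ have even size. Think of $B$ as the set of boundary edges that are used an odd number of times. A \emph{completion} of $B$ in $S$ is a multiset $W$ of edges of $E(S)$ such that
\begin{itemize}
\item[(C1)] every vertex of $S$ has even degree in $W+B$;
\item[(C2)] $W$ contains an edge of $E_T$ for every binary set $T\subseteq S$;
\item[(C3)] $W+B$ contains two distinct edges of $\delta(C)$ for every child $C$ of a prime set $T\subseteq S$.
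\end{itemize}
Let $\mu_S(B)$ be the least cost of a completion, or $\infty$ if there is none.

Completions can be built recursively. Let $F\subseteq E_S\cup\delta(S)$ contain an even number of edges of $\delta(C)$ for every child $C$ of $S$. Let $D$ consist of doubled edges of $E_S$. Suppose that $F+D$ meets the requirement that (C2) or (C3) makes for $T=S$. Adding completions in the children gives
\begin{equation}\label{eq:rec}
\mu_S(F\cap\delta(S))\le c(F\cap E_S)+c(D)+\sum_{C}\mu_C(F\cap\delta(C)).
\end{equation}

Our budget for $S$ is $b(S)=\frac23c(E(S))$, where $E(S)$ is taken in $H$. Thus
\begin{equation}\label{eq:budget}
b(S)=\tfrac23c(E_S)+\sum_C b(C).
\end{equation}
A single set $B$ may have no completion within the budget, so we average over triples of sets. Call the three nonzero elements of $\Z_2\times\Z_2$ \emph{colors}. A \emph{labeling} of $\delta(S)$ is a map $\varphi:\delta(S)\to\Z_2\times\Z_2$ whose four values sum to zero. For a color $i$, let
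\[
B_i(\varphi)=\{e:\varphi(e)\notin\{0,i\}\}.
\]
Reducing the sum modulo the subgroup $\{0,i\}$ shows that $|B_i(\varphi)|$ is even. An edge with a nonzero label lies in two of the three sets. The \emph{law} of $\varphi$ is the distribution of $B_i(\varphi)$ for a uniformly random color $i$, and we put
\[
\bar\mu_S(\varphi)=\tfrac13\sum_i\mu_S(B_i(\varphi)).
\]

A \emph{split} of $\delta(S)$ is one of the three partitions $\{P,Q\}$ of $\delta(S)$ into two pairs. A labeling \emph{passes} the split if $\varphi(P)=\sum_{e\in P}\varphi(e)$ is nonzero. Note that $\varphi(P)=\varphi(Q)$. A labeling has \emph{type} $\{P,Q\}$ if both edges of $P$ have one color and both edges of $Q$ have another. Its law is then uniform on the sets $P$, $Q$ and $\delta(S)$. A labeling of type $\sigma$ passes exactly the two splits other than $\sigma$.

\begin{lemma}\label{lem:key}
For every $S\in\LL$ there is a split $\tau_S$ of $\delta(S)$ such that $\bar\mu_S(\varphi)\le b(S)$ for every labeling $\varphi$ that passes $\tau_S$.
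\end{lemma}

We prove the lemma by induction on $|S|$. For a singleton, $\mu_S=0$ and any split will do. The next two claims give the induction step. In both we assume that the lemma holds for the children of $S$.

\begin{claim}\label{cl:binary}
Lemma~\ref{lem:key} holds if $S$ is binary.
\end{claim}

\begin{proof}
Let $A$ and $A'$ be the children and let $E_S=\{e,f\}$, where $c(e)\le c(f)$. Let $\tau_S$ consist of $\delta(S)\cap\delta(A)$ and $\delta(S)\cap\delta(A')$. Suppose that $\varphi$ has sum $\gamma\ne0$ on each of these pairs.

For $t\in\Z_2\times\Z_2$, extend $\varphi$ by $\varphi(e)=t$ and $\varphi(f)=t+\gamma$. This gives labelings of $\delta(A)$ and $\delta(A')$. If $\{e,f\}$ is a pair of $\tau_A$, then the labeling of $\delta(A)$ passes $\tau_A$ for every $t$. Otherwise $\tau_A$ pairs $e$ with an edge of $\delta(S)$, and exactly one value of $t$ fails. The same holds for $A'$. So at least two of the four values of $t$ are \emph{good}, meaning that both $\tau_A$ and $\tau_{A'}$ are passed.

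Given a good $t$ and a color $i$, let $F_i$ be the set of edges of $E_S\cup\delta(S)$ whose label is not in $\{0,i\}$.

Suppose that some $t\notin\{0,\gamma\}$ is good. Then $e$ and $f$ have different colors, so each $F_i$ contains at least one of them, and we take $D_i=\emptyset$. The average over $i$ of $c(F_i\cap E_S)+c(D_i)$ is $\frac23(c(e)+c(f))$.

Otherwise both $0$ and $\gamma$ are good, and we take $t=\gamma$. For $i\ne\gamma$ we have $F_i\cap E_S=\{e\}$ and take $D_i=\emptyset$. For $i=\gamma$ we have $F_i\cap E_S=\emptyset$ and let $D_i$ be two copies of $e$. The average is now $\frac43c(e)\le\frac23(c(e)+c(f))$.

In both cases we average (\ref{eq:rec}) over $i$. The induction hypothesis and (\ref{eq:budget}) give $\bar\mu_S(\varphi)\le b(S)$.
\end{proof}

For a prime set the graph suggests no particular split. We will see that at most one type of labeling exceeds the budget, and that type determines $\tau_S$.

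\begin{claim}\label{cl:prime}
Lemma~\ref{lem:key} holds if $S$ is prime.
\end{claim}

\begin{proof}
For a split $\sigma$ of $\delta(S)$, let $m_\sigma$ be the common value of $\bar\mu_S$ on the labelings of type $\sigma$. We prove two statements.
\begin{itemize}
\item[(I)] If $\varphi$ has exactly one or two zero labels, then $\bar\mu_S(\varphi)\le b(S)$.
\item[(II)] If $\sigma,\sigma',\sigma''$ are the three splits in any order, then $\min(m_{\sigma'},m_{\sigma''})\le b(S)$.
\end{itemize}
These imply the claim. By (II), at most one split $\sigma$ has $m_\sigma>b(S)$. Let $\tau_S$ be this split if it exists, and any split otherwise. Let $\varphi$ pass $\tau_S$. It cannot have three or four zero labels, since it would then be identically zero. If it has one or two, (I) applies. Four colors sum to zero only if each color occurs an even number of times, and a constant labeling passes no split. So in the remaining case $\varphi$ has a type different from $\tau_S$, and $\bar\mu_S(\varphi)\le b(S)$.

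We prove (I) and (II) together. Let $H_S$ be obtained from $H$ by contracting each child of $S$ to a vertex, contracting $V\setminus S$ to a vertex $\rho$, and removing loops. It is 4-regular and 4-edge-connected, and its edge set is $E_S\cup\delta(S)$. To \emph{expand} a vertex along a split is to replace it by two vertices, one incident to each pair, and to join these by a new edge called a \emph{link}. We form a graph $\Gamma$ by expanding every child $C$ along $\tau_C$. In addition, for (I) we delete the edges of $\delta(S)$ with label zero, and for (II) we expand $\rho$ along $\sigma$. At most two edges are deleted. By Lemma~\ref{lem:struct}(b), at most one of them is incident to any given child.

\medskip\noindent\emph{The graph $\Gamma$ has no cut edge.}
Suppose that $h$ is the only edge of $\Gamma$ leaving a vertex set $U$. In case (I), choose $U$ to be the side without $\rho$. If $h$ is not a link, then $U$ gives a cut of $H_S$ with at most three edges, which is impossible. So $h$ is the link $z'z''$ of a vertex $z$ of $H_S$, say with $z'\in U$. Let $U_0$ be the set of vertices of $H_S$, other than $z$, whose images lie in $U$. It is nonempty, because at least one of the two edges assigned to $z'$ is not deleted, and that edge stays inside $U$.

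An edge of $H_S$ that leaves $U_0$ is deleted or is assigned to $z'$. An edge that leaves $U_0\cup\{z\}$ is deleted or is assigned to $z''$. In case (II), at most two edges leave $U_0$, which is impossible. In case (I), both $U_0$ and $U_0\cup\{z\}$ are sets of children with at most four edges leaving. By Lemma~\ref{lem:struct}(b), $U_0$ is a single child. Then $U_0\cup\{z\}$ consists of two of the three or more children, which contradicts the same lemma.

\medskip
Let $F$ be the random even set that Lemma~\ref{lem:even} gives for $\Gamma$. At each vertex of degree three it omits exactly one edge, and each of the three with probability $\frac13$.

\medskip\noindent\emph{The law of $F$ at an expanded vertex.}
Let $z$ be expanded along $\{\{p,p'\},\{q,q'\}\}$, and let $B$ be the set of those four edges that lie in $F$.

Suppose first that none of the four is deleted. With probability $\frac13$ the link is omitted, and $B$ contains all four edges. Otherwise $B$ contains one edge from each pair. Each edge lies in $F$ with probability $\frac23$, so the two sets of size two that contain it have total probability $\frac13$. It follows that for some $\lambda\in[0,1]$,
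\[
\Pr[B=\{p,q\}]=\Pr[B=\{p',q'\}]=\frac\lambda3,\qquad
\Pr[B=\{p,q'\}]=\Pr[B=\{p',q\}]=\frac{1-\lambda}3.
\]
So the law of $B$ is a convex combination of the laws of the two types other than the split along which $z$ was expanded.

Suppose next that $p'$ is deleted. Then $p$ is in $F$ exactly when the link is. So $B$ is uniform on the two-element subsets of $\{p,q,q'\}$. This is the law of a labeling that gives $p,q,q'$ three different colors, and such a labeling passes the split.

Thus for every child $C$, the set $F\cap\delta(C)$ has at least two edges, and its law is a convex combination of laws of labelings that pass $\tau_C$. By induction, $\Ex[\mu_C(F\cap\delta(C))]\le b(C)$. We discard the links and apply (\ref{eq:rec}) with $D=\emptyset$. Together with (\ref{eq:budget}), this gives
\begin{equation}\label{eq:prime}
\Ex[\mu_S(F\cap\delta(S))]\le b(S).
\end{equation}

\medskip\noindent\emph{The law of $F$ at $\rho$.}
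In case (I) with one zero label, the other three labels are different colors, and $F$ omits a uniformly random one of these three edges. In case (I) with two zero labels, the other two labels are equal. Then $F$ contains both of these edges with probability $\frac23$, and neither of them otherwise. In both cases $F\cap\delta(S)$ has the law of $\varphi$, so (\ref{eq:prime}) is statement (I).

In case (II), $\rho$ is expanded along $\sigma$ and no edge is deleted. So (\ref{eq:prime}) says that $\lambda m_{\sigma'}+(1-\lambda)m_{\sigma''}\le b(S)$ for some $\lambda\in[0,1]$. This gives (II).
\end{proof}

This completes the proof of Lemma~\ref{lem:key}.

\begin{theorem}\label{thm:even}
Let $x$ be half-integral and let $c$ be any nonnegative costs. There is an even multiset of edges of $H$ of cost at most $\frac43c(x)$ that crosses every tight set, and in which every component has at least three vertices.
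\end{theorem}

\begin{proof}
Let $S=V-r$, and take a labeling $\varphi$ of $\delta(S)=\delta(r)$ whose type differs from $\tau_S$. For each color $i$, add to $B_i(\varphi)$ a cheapest completion in $S$. The three multisets are even. By Lemma~\ref{lem:key}, their average cost is at most
\[
\tfrac23c(\delta(r))+b(S)=\tfrac23\cdot2c(x).
\]
Let $W$ be the cheapest. It contains two distinct edges at $r$, so it crosses $V-r$. It crosses all other sets of $\LL$ by (C2) and (C3). By (C2) and Lemma~\ref{lem:struct}(c), it crosses every tight set.

Singletons are tight, so no vertex is isolated. Suppose that $\{u,v\}$ is a component. It is not tight, so $H$ has only one edge between $u$ and $v$, and no other edge of $H$ at $u$ or $v$ occurs in $W$. Hence neither vertex is $r$, and by (C3) neither has a prime parent. By (C2), the edge $uv$ lies in $E_T$ both for the parent $T$ of $\{u\}$ and for the parent $T$ of $\{v\}$. So the two parents are the same binary set, namely $\{u,v\}$. This set is tight, a contradiction.
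\end{proof}

Since the costs in Theorem~\ref{thm:even} are arbitrary, we get a bound on the strength of inequalities in the form used by Goemans~\cite{Goemans}.

\begin{corollary}
Let $x$ be half-integral and let $a\ge0$. If $a\cdot y\ge\beta$ holds for the incidence vector $y$ of every even multiset that crosses all sets tight for $x$, then it holds for $y=\frac43x$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:even} with $c=a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Shortcutting the multiset of Theorem~\ref{thm:even} gives the 2-matching.

The tight sets are the minimum cuts of $H$, so $\LL$ can be computed in polynomial time. We process $\LL$ from the singletons upward. For each set $S$ and each of the eight even subsets $B$ of $\delta(S)$, we store the cheapest of the completions constructed in Claims~\ref{cl:binary} and~\ref{cl:prime}. The proofs remain valid when $\mu_S(B)$ denotes the cost of the stored completion. A binary set needs a constant number of constructions. A prime set needs the distribution of Lemma~\ref{lem:even} for a constant number of graphs $\Gamma$. Linear optimization over even edge sets is polynomial~\cite{EJ}, so such a distribution with polynomial support can be computed in polynomial time~\cite{GLS}.

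For the lower bound we use the usual example. Join two triangles by three disjoint paths with $\ell\ge2$ edges each, and let $c$ be the shortest path metric of this graph $G$. Let $x$ be $\frac12$ on the triangles and 1 on the paths. Then $c(x)=3\ell+3=n$. Every solution of (\ref{deg}) and (\ref{bnd}) costs at least $n$, and $x$ is a vertex of that polytope. So $x$ is optimal and $c$ is a fractional 2-matching cost.

Take a 2-matching that crosses every tight set, and replace each of its edges by a shortest path of $G$. The result is an even multiset of the same cost, and it still crosses every tight set. The vertices between two edges of one of the three paths form a tight set. So at most one edge of each path is unused. The multiplicities along a path all have the same parity, and the three parities have even sum. Hence one path has even multiplicities and contributes at least $2(\ell-1)$. Each of the other two contributes at least $\ell$. The ratio is at least $(4\ell-2)/(3\ell+3)$, which tends to $\frac43$.
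\end{proof}

The construction always joins the two children of a binary set. To obtain a tour we therefore have to pay only at the prime sets.

\begin{corollary}\label{cor:tour}
Let $x$ be half-integral, and let $x'$ be its restriction to the edges that join different children of a prime set. There is a tour of cost at most $\frac43c(x)+\frac49c(x')$.
\end{corollary}

\begin{proof}
We now also require a completion in $S$ to connect all vertices of $S$, and we add $\frac29c(E_T)$ to $b(S)$ for each prime $T\subseteq S$. The proof of Claim~\ref{cl:binary} is unchanged.

In the proof of Claim~\ref{cl:prime}, consider the graph on the children of $S$ with edge set $F\cap E_S$. Each child is incident to at least two edges of $F$, at most one of which is in $\delta(S)$. So each component contains at least two children. Group the components into $q\ge2$ classes in any way. By Lemma~\ref{lem:struct}(b), at least $(6q-4)/2\ge3(q-1)$ edges of $E_S\setminus F$ join different classes. By the theorem of Tutte and Nash-Williams~\cite[Chapter~51]{Schrijver}, this condition implies that contracting the components leaves three edge-disjoint spanning trees. Let $D$ be two copies of the cheapest one. Then
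\[
\Ex[c(D)]\le\tfrac23\,\Ex[c(E_S\setminus F)]=\tfrac29c(E_S),
\]
so (\ref{eq:prime}) holds with the new budget. The sets $E_T$ for prime $T$ have total cost $2c(x')$. As in Theorem~\ref{thm:even}, we get a connected spanning even multiset of the stated cost, and we shortcut it.
\end{proof}

When there are no prime sets, this is the bound of Jin, Klein and Williamson~\cite{JKW}.

\section{Tours without Half-Integrality}\label{sec:path}

Now let $x$ be any feasible solution, and consider only edges in its support. A tight cut may have many edges, so we can no longer list its parity patterns. Instead we sample a sparse graph from $x$ and apply Lemma~\ref{lem:even} once.

A \emph{path hierarchy} for $x$ is a laminar family of tight subsets of $V-r$, for some vertex $r$, with two properties. It contains $V-r$ and all its singletons. And the children of each non-singleton set $S$ can be ordered $C_1,\dots,C_m$ so that the set $X_j$ of edges between $C_j$ and $C_{j+1}$ has $x(X_j)=1$ for $1\le j<m$. We call the sets $X_j$ the \emph{bundles} of $S$. Solutions with a path hierarchy are called cycle cut solutions, and \cite{JKW} treats the half-integral ones.

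A \emph{short end} is a set that is the first or last child of its parent and has exactly two children, neither of them a singleton. In particular, there is no short end if every non-singleton set has at least three children.

\begin{theorem}\label{thm:path}
If $x$ has a path hierarchy without a short end, then there is a tour of cost at most $\frac43c(x)$.
\end{theorem}

\begin{proof}
Summing $x(\delta(C_j))=2$ over the children of $S$ shows that the edges between different children have total value $m-1$. So the bundles contain all of them. It follows that $\delta(S)$ is partitioned into the \emph{sides}
\[
L_S=\delta(S)\cap\delta(C_1)\quad\text{and}\quad R_S=\delta(S)\cap\delta(C_m),
\]
each of value 1. By reversing the order if necessary, we assume that $C_1$ is a singleton whenever $C_m$ is. A \emph{sample} from a set $X$ with $x(X)=1$ is a random edge that equals $e\in X$ with probability $x(e)$.

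We use the following coupling. Let $C$ be a set of the hierarchy, let $\delta(C)$ be partitioned into sets $X$ and $Y$ of value 1, and let $\xi$ be a sample from $X$. To \emph{continue $\xi$ through $C$} is to draw an edge $\eta\in Y$ as follows. If $C$ is a singleton, $\eta$ is an independent sample from $Y$. Otherwise $\eta$ is drawn in proportion to $x$ from $Y\cap R_C$ if $\xi\in L_C$, and from $Y\cap L_C$ if $\xi\in R_C$. We have
\[
x(X\cap L_C)=x(Y\cap R_C)\quad\text{and}\quad x(X\cap R_C)=x(Y\cap L_C),
\]
so $\eta$ is a sample from $Y$. One of $\xi,\eta$ lies in each side of $C$, and each edge $e\in\delta(C)$ is one of the two with probability $x(e)$. So the one in $L_C$ is a sample from $L_C$, and the one in $R_C$ is a sample from $R_C$. We call them the \emph{anchors} of $C$.

We build a random graph $K$ from the top down. Every draw adds a new edge to $K$, which may be parallel to an earlier one. First draw a sample from each side of $V-r$. These are its anchors. Now let $S$ be a non-singleton set that has anchors. Continue its anchor in $R_S$ through $C_m$ to get $e_{m-1}\in X_{m-1}$. For $j=m-1,\dots,2$, continue $e_j$ through $C_j$ to get $e_{j-1}\in X_{j-1}$. If $C_1$ is not a singleton, also continue the anchor in $L_S$ through $C_1$ to get $g\in X_1$, and call $g$ and $e_1$ \emph{partners}. Every non-singleton child now has anchors, and we recurse.

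The graph $K$ has no cut edge. Indeed, each set of the hierarchy induces a connected subgraph of $K$, since $K$ has an edge in every bundle. The complement of each set does too. This is trivial for $V-r$. For a child $C_j$ of $S$, the anchors of $S$ join the children before $C_j$ and the children after $C_j$ to $V\setminus S$. Consequently an edge drawn from a bundle of $S$ lies on a cycle through the two anchors of $S$. For $S=V-r$ this cycle also contains both edges at $r$.

Any two partners lie in a cut of $K$ with three edges. If $m\ge3$, the edges of $K$ leaving $C_2$ are exactly $g$, $e_1$ and $e_2$. Suppose that $m=2$. Since partners were drawn, neither child is a singleton. As $S$ is not a short end, it is either $V-r$ or a child that is neither first nor last. In both cases at most three edges of $K$ leave $S$. Each side contains an anchor, so one side contains exactly one edge of $K$. The edges of $K$ leaving the child on that side are this edge, $g$ and $e_1$.

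Given $K$, take $F$ from Lemma~\ref{lem:even}. It contains at least one of any two partners. Add to $F$ two copies of every edge of $K\setminus F$ that has no partner. The result is even. It has an edge in every bundle and an edge at $r$, so it is connected and spanning.

Conditional on $K$, an edge with a partner has expected multiplicity $\frac23$, and an edge without one has expected multiplicity $\frac43$. Each bundle supplies either two samples of the first kind or one sample of the second kind. Each side of $V-r$ supplies one sample of the second kind. So every edge $e$ has expected multiplicity $\frac43x(e)$. Shortcutting a cheapest outcome gives the tour.
\end{proof}

Partners play the role of the removable pairs of M\"omke and Svensson~\cite{MS}, with a cut of three edges in place of a common vertex.

The example in the proof of Theorem~\ref{thm:main} satisfies the hypothesis, so the factor is again best possible. To see this, choose $r$ inside the first path. The children of $V-r$ are the other vertices of that path together with the union of the second and third paths, and this union is neither first nor last.

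Theorem~\ref{thm:path} does not follow from the half-integral case by convexity. Take vertices $r$, $a_1,\dots,a_6$ and $b_1,\dots,b_6$, and put
\begin{align*}
x&=1 &&\text{on } a_1a_2,\ a_3a_4,\ a_5a_6,\\
x&=\tfrac23 &&\text{on } a_1a_3,\ a_4a_5,\ ra_2,\\
x&=\tfrac13 &&\text{on } a_2a_4,\ a_3a_6,\ ra_6.
\end{align*}
Do the same with $b$ in place of $a$, and put $x=\frac13$ on $a_1b_1$, $a_5b_6$ and $a_6b_5$. Let the children of $V-r$ be $\{a_1,\dots,a_6\}$ and $\{b_1,\dots,b_6\}$, and let the children of these be the pairs joined by edges of value 1. All degrees are 2, and one sample from each bundle forms a spanning tree of $V-r$. Hence $x$ is feasible, and we have a path hierarchy without a short end.

Let $y$ be a feasible solution that occurs with positive weight in a convex combination equal to $x$. It satisfies with equality every constraint that is tight at $x$. In particular $y(a_1a_3)+y(a_2a_4)=1$, and the degree constraints give
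\[
y(a_1b_1)=1-y(a_1a_3)=y(a_2a_4)=1-y(a_4a_5)=y(a_5b_6).
\]
By symmetry $y(a_1b_1)=y(a_6b_5)$. These three edges form a bundle, so each has value $\frac13$, and $y$ is not half-integral.

\section{Conjectures and Conclusions}\label{sec:conc}

For fractional 2-matching costs, the worst-case ratio to the subtour LP is $\frac{10}9$ for 2-matchings and $\frac43$ for 2-matchings that cross all tight cuts. If the $\frac43$ conjecture holds, then the remaining subtour constraints add nothing in the worst case.

The proof of Theorem~\ref{thm:main} isolates what is missing for tours. Everything except Claim~\ref{cl:prime} works for connected completions with the original budget. A connected version of that one claim, without the extra term of Corollary~\ref{cor:tour}, would prove the $\frac43$ conjecture for all half-integral solutions. It would therefore answer the question of~\cite{SWZ}. The claim concerns a single 4-regular graph in which every cut with at least two vertices on each side has at least six edges. We have not been able to prove the connected version.

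We also expect that half-integrality is not needed in Theorem~\ref{thm:main}.

\begin{conjecture}
For every feasible solution $x$ of the subtour LP, there is a 2-matching of cost at most $\frac43c(x)$ that crosses every set that is tight for $x$.
\end{conjecture}

This statement follows from the $\frac43$ conjecture and is tight on the same examples, but it does not ask for connectivity. Theorems~\ref{thm:main} and~\ref{thm:path} prove two cases of it. A natural next case is that of cycle cut solutions with short ends.

\end{document}
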